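# Finding Hidden Graphs of Minimum Degree $n^{-\varepsilon}\sqrt{np}$ in Sublinear Time, for $k\le n^{1/2-\gamma}$ and $np\ge n^{\delta}$

Claude

*Autonomous unpublished manuscript*

This note follows up *Yet Another Analysis on "Finding Hidden Cliques in Linear Time" for $k=c\sqrt{np(1-p)}$*, which studies the algorithm of *Uriel Feige* and *Dorit Ron* on sparse random graphs. That analysis rests on each hidden vertex having about $c\sqrt{np}$ extra neighbours. We ask whether linear time needs that many when nothing else is known about the shape of the hidden graph.

It does not, provided the hidden graph has somewhat fewer than $\sqrt n$ vertices. For all $\gamma,\delta>0$ there is an $\varepsilon>0$ with the following property. If $n^{\delta-1}\le p\le\frac12$, and **any** fixed graph with at most $n^{1/2-\gamma}$ vertices and minimum degree at least $n^{-\varepsilon}\sqrt{np}$ is added to $G(n,p)$, then with probability $1-o(1)$ its vertex set can be found exactly in $O(n^{2-\varepsilon}p)$ steps, given the adjacency lists and their lengths. This is sublinear in the number of edges. At $\sqrt n$ vertices, a standard calculation shows that low-degree polynomials cannot even detect a random hidden graph of this degree.

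As far as we know, the earlier guarantees in linear or nearly linear time all require $\Omega(\sqrt{np})$ extra neighbours. These include "Finding Hidden Cliques in Linear Time with High Probability" by *Dekel, Gurel-Gurevich* and *Peres*, and "Finding Hidden Cliques of Size $\sqrt{N/e}$ in Nearly Linear Time" by *Deshpande* and *Montanari*. For a random hidden graph, "Recovering a Hidden Community Beyond the Kesten–Stigum Threshold in $O(|E|\log^*|V|)$ Time" by *Hajek, Wu* and *Xu* reaches $\sqrt{np/e}$. For $p=\frac12$, *Kunisky* and *Mao* (arXiv:2609.24780) trade running time against the constant, and "Finding Planted Cliques in Sublinear Time" by *Mardia, Asi* and *Chandrasekher* treats cliques larger than $\sqrt n$.

The closest work below $\sqrt{np}$ is "Detecting High Log-Densities" by *Bhaskara, Charikar, Chlamtáč, Feige* and *Vijayaraghavan*. It detects small hidden graphs in polynomial time by enumerating tuples of vertices, and the boundary $k=\sqrt n$ already appears there. Our contribution is exact recovery in sublinear time.

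## 1. Preliminaries

Throughout, $n$ is sufficiently large and $p=p(n)\le\frac12$. *Almost surely* means with probability $1-n^{-\omega(1)}$. All such bounds are uniform, so we may intersect polynomially many of these events. A *path* is a sequence of distinct vertices in which consecutive ones are adjacent. Its length is its number of edges.

**Theorem 1.1 (Bernstein's Inequality).** *If $X$ is binomial with mean $\mu$, then for $y>0$,*
$$\mathbf{Pr}\big[|X-\mu|\ge y\big]\le 2\exp\left(-\frac{y^2}{2\mu+\frac23y}\right).$$

The choice $y=x\sqrt\mu+x^2$ satisfies $y^2\ge x^2(\mu+y)$, which gives the form we use.

**Corollary 1.2.** *If $X$ is binomial with mean $\mu$ and $x\ge\ln n$, then almost surely*

(i) $|X-\mu|\le x\sqrt\mu+x^2$;

(ii) $X\le 2\mu+2x^2$;

(iii) $X\ge\mu/2$, *provided* $\mu\ge x^3$.

The next result is from "More Asymmetry Yields Faster Matrix Multiplication" by *Alman, Duan, Vassilevska Williams, Xu, Xu* and *Zhou*. The main theorem does not need it.

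**Theorem 1.3.** *An $m\times m^2$ matrix can be multiplied by an $m^2\times m$ matrix in $O(m^{3.251})$ arithmetic operations.*

## 2. The Algorithms

The main algorithm takes an integer $J\ge2$ and a number $L=L(n)$, the factor by which it goes below $\sqrt{np}$. Set
$$d=np,\qquad D=\sqrt d,\qquad \Delta=D/L,\qquad R=L^{2J},\qquad \tau_\ell=R^{3^\ell-3}\quad(1\le\ell\le J),$$
and for $2\le\ell\le J$ set
$$\rho_\ell=R^2\tau_{\ell-1},\qquad \sigma_\ell=\frac{\rho_\ell}{D^{\ell-1}},\qquad \theta_\ell=\frac1{L^2\rho_\ell^2},\qquad \nu_\ell=1+\frac{D^\ell}{\sqrt n},\qquad t_\ell=L^3\nu_\ell .$$
Call $\ell\in\{2,\dots,J\}$ *active* if $D^{\ell-1}\le\sqrt n/L^2$.

$\mathbb A$ //Input: The adjacency lists of a graph $G=(V,E)$, with their lengths.
//Output: The set $K$ of hidden vertices.

(Removal Phase)

- Let $\Lambda$ be the set of vertices of degree larger than $d+2LD$.
- Set $G^*\leftarrow G-\Lambda$ and $K'\leftarrow\Lambda$.
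- Choose $z\in V$ uniformly at random, and give up if $z\in\Lambda$.

(Search Phase) **for** each active $\ell$ **do**

- Independently put each vertex into $S$ with probability $\sigma_\ell$ and into $W$ with probability $\theta_\ell$.
- For distinct vertices $u,v$ of $G^*$, let $X(u,v)$ be the number of vertices of $W$ that immediately precede $v$ on some path of length $\ell$ from $u$ to $v$ in $G^*$. Write $u\to v$ if $u\ne z$ and $X(u,v)\ge X(u,z)+t_\ell$.
- Set $Z\leftarrow\{v\in S: u\to v\text{ for some }u\in S\}$.
- Set $K'\leftarrow K'\cup\{v: u\to v\text{ for some }u\in Z\}$.

(Inclusion Phase)

- **while** some $v\notin K'$ has at least $\Delta/2$ neighbours in $K'$ in $G$ **do** add $v$ to $K'$.
- Output $K'$.

There are about $nd^\ell$ paths of length $\ell$. Sampling both ends at rate $D^{1-\ell}$ leaves about $nd$ of them, which is the size of the input, and $W$ thins them further. We will see that for some $\ell$, enough hidden paths survive. The value $X(u,z)$ tells the algorithm what to expect of an ordinary vertex.

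Counting walks to find dense subgraphs goes back to "The Dense $k$-Subgraph Problem" by *Feige, Kortsarz* and *Peleg*. Guessing hidden vertices appears in "Finding a Large Hidden Clique in a Random Graph" by *Alon, Krivelevich* and *Sudakov*. Our second algorithm handles all its guesses with one matrix product, a device also used by *Kunisky* and *Mao*.

$\mathbb B$ //Input: The adjacency matrix of $G$.
//Output: The set $K$ of hidden vertices.

- Independently put each vertex into $S$ with probability $(\ln^3n)/\Delta$, and set $t\leftarrow3p\sqrt n\ln n$.
- Compute the number $c(u,v)$ of common neighbours for all $u,v\in S$.
- Set $Z\leftarrow\{v\in S: c(u,v)\ge p\deg(u)+t\text{ for some }u\in S\setminus\{v\}\}$.
- Output the vertices with at least $\frac12\ln^3n$ neighbours in $Z$.

## 3. The Theorems

Let $|V|=n$, and let $H$ be a graph with vertex set $K\subseteq V$, where $k=|K|\ge1$. After $H$ is fixed, draw $G'\sim G(n,p)$ on $V$ and let $G=G'\cup H$. The algorithms know $p$, $L$ and $J$, but not $H$ or $k$.

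**Theorem 3.1.** *Fix an integer $J\ge2$ and let $C=2J\cdot3^J$. Suppose that*

- $np\ge n^{1/J}$, $L\ge\ln n$ *and* $L^C\le\sqrt{np}$;
- $k\le\sqrt n/L^C$;
- *$H$ has minimum degree at least $\sqrt{np}/L$.*

*Then with probability $1-O(1/L)$, algorithm $\mathbb A$ outputs $K$ after $O(n^2p/L)$ steps. The constants depend only on $J$.*

The statement in the opening follows with $J=\max\{2,\lceil1/\delta\rceil\}$, $\varepsilon=\min\{\gamma,\delta/2\}/C$ and $L=n^\varepsilon$. The graph $H$ may be a clique, but it may also be irregular, disconnected or triangle-free. If the lengths of the lists are not supplied, computing them makes the time linear.

The hypotheses force $p<L^{2-2C}$, so the theorem says nothing for constant $p$. We have not optimized $C$. For $p=n^{-o(1)}$, the range of the earlier note, it can be lowered to $2$ up to a logarithmic factor.

**Theorem 3.2.** *Suppose that $p=n^{-o(1)}$, $L\ge1$, $k\le\sqrt n/(24L^2\ln n)$, and $H$ has minimum degree at least $\sqrt{np}/L$. Then almost surely algorithm $\mathbb B$ outputs $K$ after $O(n^{1.63})$ operations.*

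The last statement suggests that $C$ cannot be smaller than $1$. It concerns polynomials only, and is not a lower bound for all algorithms. It is a standard calculation, included for comparison. See "Detection of Dense Subhypergraphs by Low-Degree Polynomials" by *Dhawan, Mao* and *Wein*, and, for recovery, "Computational Barriers to Estimation from Low-Degree Polynomials" by *Schramm* and *Wein*.

**Proposition 3.3.** *Fix $0\le c<1$, and let $\ln n\le L\le D^{1/4}$, $k=\lfloor\sqrt n/L^c\rfloor$ and $q=3\Delta/k$. Let $H\sim G(k,q)$ be placed on a uniformly random $k$-subset of $V$. Then almost surely $H$ has minimum degree at least $\sqrt{np}/L$, but every polynomial $g$ of degree at most $L^{1-c}$ in the edge indicators satisfies*
$$\big|\mathbf E[g(G)]-\mathbf E[g(G')]\big|\le o(1)\cdot\sqrt{\mathbf{Var}[g(G')]}.$$

## 4. Proofs

Until Theorem 3.1 is proved, we assume its hypotheses and apply Corollary 1.2 with $x=L$. Since $L\to\infty$, it exceeds every constant depending on $J$.

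**Definition 4.1.** Let $2\le\ell\le J$, and let $u,v$ be distinct vertices of $K\setminus\Lambda$.

- $s_\ell(u,v)$ is the number of vertices that immediately precede $v$ on some path of length $\ell$ from $u$ to $v$ in $H-\Lambda$.
- $u$ and $v$ are *$\ell$-linked* if both $s_\ell(u,v)$ and $s_\ell(v,u)$ are at least $4t_\ell/\theta_\ell$.
- $Q_\ell$ is the largest subset of $K\setminus\Lambda$ in which every vertex is $\ell$-linked to at least $L^2/\sigma_\ell$ other vertices of the subset. It is the union of all such subsets, and may be empty.

These objects do not depend on the coins of the algorithm.

**Lemma 4.2.** *For $2\le\ell\le J$ we have*
$$R\ge L^4,\qquad L^C=R^3\tau_J,\qquad \tau_\ell=\rho_\ell^3,\qquad L^2\rho_\ell\le L^C\le D,\qquad D^J\ge\sqrt n .$$
*Moreover $pk\le\min\{\nu_\ell,\,D/L^C\}$ and $\sigma_\ell\le1$. If $\ell$ is active, then $\sigma_\ell\ge1/n$.*

*Proof:* The displayed relations follow from the hypotheses and from $L^C=R^{3^J}$ and $\rho_\ell=R^{3^{\ell-1}-1}$. We have $pk\le p\sqrt n/L^C$, and $p\sqrt n=D^2/\sqrt n$ is at most both $\nu_\ell$ and $D$. The bounds on $\sigma_\ell$ follow from $1\le\rho_\ell\le D$. □

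**Theorem 4.3.** *Almost surely:*

*(1) $\Lambda\subseteq K$, and every vertex has degree at most $k+2d$ in $G$;*

*(2) every vertex of $K\setminus\Lambda$ has degree less than $8LD$ in $H$;*

*(3) every vertex outside $K$ has at most $2pk+2L^2$ neighbours in $K$.*

*Proof:* Let $v$ have degree $h$ in $H$, with $h=0$ if $v\notin K$. Its degree in $G$ is $h+B(n-1-h,p)$. By Corollary 1.2 (i), this is almost surely within $LD+L^2$ of $d-p+h(1-p)$. It is therefore at most $d+2LD$ when $h=0$, and at most $k+2d$ in every case. If $h\ge8LD$, it is at least
$$d-1+4LD-LD-L^2>d+2LD,$$
so $v\in\Lambda$. Part (3) is Corollary 1.2 (ii) for $B(k,p)$. □

By definition, every vertex outside $\Lambda$ has degree at most $d+2LD\le2d$ in $G$.

**Theorem 4.4.** *Almost surely the following holds for every active $\ell$, provided $z\notin K$:*

*(1) if $u\to v$, then $v\in K$;*

*(2) if $u$ and $v$ are $\ell$-linked, then $u\to v$.*

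*Proof:* We drop the index $\ell$. Let $G^\circ=G-(\Lambda\cap K)$, and let $T(u)$ be the set of vertices of $W$ at which a path of length $\ell-1$ from $u$ in $G^\circ$ ends. For $v\ne u$, define $T(u,v)$ in the same way in $G^\circ-v$. Both sets are empty if $u$ is not in $G^\circ$. Let $Y(u,v)$ be the number of neighbours of $v$ in $T(u,v)\setminus K$.

Consider the pairs $\{v,w\}$ with $w\notin K$. They are not edges of $H$, they do not lie in $G-v$, and they do not affect the degree of any vertex of $K\setminus\{v\}$. Hence their edge indicators are independent of $G^\circ-v$ and $W$. Conditionally on $T(u,v)$, the variable $Y(u,v)$ is therefore binomial with mean $\mu=p\,|T(u,v)\setminus K|$. Almost surely, for all $u\ne v$,
$$|Y(u,v)-\mu|\le L\sqrt\mu+L^2. \tag{1}$$

Now assume also the event of Theorem 4.3, and let $u,v$ be distinct vertices of $G^*$. Then $G^\circ=G^*$, and $X(u,v)$ is the number of neighbours of $v$ in $T(u,v)$. Since $\mu\le p(2d)^{\ell-1}\le2^J\nu^2$, the right side of (1) is $o(t)$.

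At most $J(2d)^{\ell-2}$ paths of length $\ell-1$ from $u$ contain $v$. Since $\ell$ is active, we have $d^{\ell-1}\le n$, so
$$0\le p\,|T(u)|-\mu\le pJ(2d)^{\ell-2}+pk\le J2^J+\nu=o(t).$$
Thus, uniformly in $u$ and $v$,
$$Y(u,v)=p\,|T(u)|+o(t). \tag{2}$$

The difference $X(u,v)-Y(u,v)$ counts the neighbours of $v$ in $T(u,v)\cap K$. If $v\notin K$, it is at most $2pk+2L^2=o(t)$, so $X(u,v)=p\,|T(u)|+o(t)$. This applies to $z$ as well, which proves part (1).

Suppose $u$ and $v$ are $\ell$-linked. Every vertex counted by $s(u,v)$ that falls in $W$ contributes to $X(u,v)-Y(u,v)$. Given $G$, the number of these vertices is binomial with mean at least $4t\ge L^3$, so it is almost surely at least $2t$. By (2),
$$X(u,v)-X(u,z)\ge2t-o(t)\ge t.$$
Also $u\ne z$, because $u\in K$. This proves part (2). □

The next theorem is deterministic, and it is what allows $H$ to be arbitrary. Its classification of paths is borrowed from "More on the Extremal Number of Subdivisions" by *Conlon, Janzer* and *Lee*.

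**Theorem 4.5.** *Let $F$ be a nonempty subgraph of $H-\Lambda$ whose degrees all lie between $\Delta/2$ and $8LD$. Then $F$ contains a vertex of $Q_\ell$ for some active $\ell$.*

*Proof:* Let $f\le k$ be the number of vertices of $F$. We classify the paths of $F$ by induction on their length. All paths of length $1$ are good. A path of length $i$, where $2\le i\le J$, is

- *admissible* if all its subpaths of lengths $1,\dots,i-1$ are good;
- *good* if it is admissible and at most $\tau_i$ admissible paths of length $i$ have the same first vertex and the same last vertex as it;
- *critical* if it is admissible but not good.

Reversal preserves these properties. There are at most $\tau_i$ good paths of length $i$ from one given vertex to another, also for $i=1$.

We first find a length with many critical paths. The number of paths of length $J$ is at least $f(\Delta/2-J)^J\ge f\,(D/4L)^J$. By Lemma 4.2, the number of good ones is at most
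$$fk\tau_J\le\frac{f\sqrt n}{R^3}\le\frac{fD^J}{R^3}\le\frac f2\left(\frac D{4L}\right)^J.$$
Each remaining path contains a critical subpath, namely a shortest subpath that is not good. A path of length $i$ is a subpath of at most $J(8LD)^{J-i}$ paths of length $J$. So if $N_i$ is the number of critical paths of length $i$, then
$$\sum_{i=2}^J N_i\cdot J(8LD)^{J-i}\ge\frac f2\left(\frac D{4L}\right)^J.$$
Hence some $\ell\in\{2,\dots,J\}$ satisfies
$$N_\ell\ge\frac{fD^\ell}{2J^2\,32^JL^{2J-2}}\ge\frac{2fD^\ell}R. \tag{3}$$

Let $a(u,v)=a(v,u)$ be the number of admissible paths of length $\ell$ from $u$ to $v$. Call the ordered pair $(u,v)$ *heavy* if
$$a(u,v)>\max\left\{\tau_\ell,\ \frac{D^\ell}{Rk}\right\}.$$
The number $N_\ell$ is the sum of $a(u,v)$ over the pairs with $a(u,v)>\tau_\ell$. Those among them that are not heavy contribute at most $f^2D^\ell/(Rk)\le fD^\ell/R$. By (3),
$$\sum_{(u,v)\text{ heavy}}a(u,v)\ge\frac{fD^\ell}R. \tag{4}$$

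Deleting the last vertex of an admissible path leaves a good path. So a given neighbour of $v$ immediately precedes $v$ on at most $\tau_{\ell-1}$ of the paths counted by $a(u,v)$. Therefore
$$a(u,v)\le\tau_{\ell-1}\,s_\ell(u,v)\qquad\text{and}\qquad a(u,v)\le8LD\,\tau_{\ell-1}. \tag{5}$$

The first inequality shows that heavy pairs are $\ell$-linked. Indeed $1/(Rk)\ge\tau_\ell/\sqrt n$ by Lemma 4.2, so a heavy pair has $a(u,v)\ge\tau_\ell\nu_\ell/2$. Thus
$$s_\ell(u,v)\ge\frac{\tau_\ell\nu_\ell}{2\tau_{\ell-1}}=\frac{R^2\rho_\ell^2\nu_\ell}2\ge4L^5\rho_\ell^2\nu_\ell=\frac{4t_\ell}{\theta_\ell},$$
and the same holds for $s_\ell(v,u)$.

By (4) and the second inequality in (5), the heavy pairs form a graph on the vertices of $F$ with average degree at least $D^{\ell-1}/(8LR\tau_{\ell-1})$. Every graph has a nonempty subgraph whose minimum degree is at least half the average degree of the graph. Here this minimum degree is at least
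$$\frac{D^{\ell-1}}{16LR\,\tau_{\ell-1}}\ge\frac{L^2D^{\ell-1}}{R^2\tau_{\ell-1}}=\frac{L^2}{\sigma_\ell},$$
so the vertices of that subgraph belong to $Q_\ell$.

Finally, this degree is at most $k$. Hence $D^{\ell-1}\le k\rho_\ell/L^2\le\sqrt n/L^2$, and $\ell$ is active. □

**Theorem 4.6.** *Almost surely the following holds, provided $z\notin K$. In each round of the search phase $Z\subseteq S\cap K$, and at the end of that phase*
$$\Lambda\cup\bigcup_{\ell\text{ active}}Q_\ell\ \subseteq\ K'\ \subseteq\ K.$$

*Proof:* Theorems 4.3 (1) and 4.4 (1) give $Z\subseteq S\cap K$ and $K'\subseteq K$.

Fix $G$ and an active $\ell$. A given vertex of $Q_\ell$ is $\ell$-linked to no vertex of $Q_\ell\cap S$ with probability at most $(1-\sigma_\ell)^{L^2/\sigma_\ell}\le e^{-L^2}$. Almost surely there is no such vertex. Then every $w\in Q_\ell$ is $\ell$-linked to some $v\in Q_\ell\cap S$, which in turn is $\ell$-linked to some $u\in Q_\ell\cap S$. By Theorem 4.4 (2) we have $u\to v$, so $v\in Z$. We also have $v\to w$, so $w$ is added to $K'$. □

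**Theorem 4.7.** *Fix $G$ and an active $\ell$, and take expectations over the coins of $\mathbb A$.*

*(1) The set $Z$ can be computed in expected time $O(nd/L^2)$.*

*(2) If $Z\subseteq S\cap K$, the update of $K'$ takes time $O(n+|S\cap K|\,d^\ell)$. This bound has expectation $O(nd/L^2)$.*

*Proof:* We again drop the index $\ell$. The graph $G^*$ is never built: we mark $\Lambda$ and skip marked vertices when reading a list. Marking and sampling take $O(n)=O(nd/L^2)$ steps. Radix sort orders $m$ tuples of vertices, each of bounded length, in $O(n+m)$ steps.

(1) Let $h=\lfloor\ell/2\rfloor\ge1$. We list two families of paths in $G^*$.

- The *left halves* have length $h$ and start in $S$. The expected cost of listing them is of order
$$\sigma nd^h=\rho\,nD^{2h-\ell+1}\le\rho\,nD\le nd/L^2.$$
- The *right halves* have length $\ell-h$, start in $S\cup\{z\}$, and have their second vertex in $W$. A given vertex lies in $S\cup\{z\}$ with probability at most $2\sigma$. Reading the lists of the starting vertices has expected cost $O(\sigma nd)$, which the previous bound covers. The remaining expected cost is of order
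$$\sigma\theta nd^{\ell-h}=\frac{nD^{\ell-2h+1}}{L^2\rho}\le nd/L^2.$$

Sort both families by last vertex and then by first vertex. Join each left half to each reversed right half that had the same last vertex and a different first vertex. The block with the same first vertex is skipped in one step.

Each join produces a different walk of length $\ell$ in $G^*$. This walk starts in $S$, ends at a different vertex of $S\cup\{z\}$, and has its next-to-last vertex in $W$. There are at most $n(2d)^\ell$ walks of length $\ell$ in $G^*$, and each qualifies with probability at most $2\sigma^2\theta$. So the expected number of joins is of order
$$\sigma^2\theta\,nd^\ell=nd/L^2.$$

Discard the walks that are not paths. For each remaining one, record its first, last and next-to-last vertices. Sorting these triples and removing repetitions gives every nonzero $X(u,v)$ with $u\in S$ and $v\in S\cup\{z\}$. Since $u\to v$ requires $X(u,v)>0$, one more pass gives $Z$.

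(2) List all paths of length $\ell$ in $G^*$ that start in $Z$, and sort in the same way. This gives every nonzero $X(u,v)$ with $u\in Z$ in time $O(n+|Z|\,d^\ell)$. Since $\rho k\le\sqrt n$ and $\ell$ is active,
$$\mathbf E\big[|S\cap K|\big]\,d^\ell=\rho k\,D^{\ell-1}d\le nd/L^2.\qquad\square$$

*Proof:* (of the main Theorem 3.1) We have $z\notin K$ with probability $1-k/n\ge1-1/L$. Assume this, together with the events of Theorems 4.3 and 4.6.

By Lemma 4.2, a vertex outside $K$ has at most $2pk+2L^2<\Delta/2$ neighbours in $K$. So $K'\subseteq K$ remains true throughout the inclusion phase.

Suppose that $U=K\setminus K'$ is nonempty when the algorithm stops. Each vertex of $U$ has fewer than $\Delta/2$ neighbours in $K'$, so $F=H[U]$ has minimum degree at least $\Delta/2$. Since $\Lambda\subseteq K'$, the graph $F$ lies in $H-\Lambda$, and its degrees are less than $8LD$ by Theorem 4.3 (2). By Theorem 4.5, the set $U$ meets $Q_\ell$ for some active $\ell$. This contradicts Theorem 4.6. Hence the output is $K$.

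The removal phase takes $O(n)$ steps. By Theorem 4.7 and Markov's inequality, the search phase takes $O(nd/L)$ steps except with probability $O(1/L)$. In the inclusion phase we keep a counter for each vertex and read the list of each member of $K'$ once, which takes $O(n+k(k+2d))=O(nd/L)$ steps. Since $nd=n^2p$, the theorem follows. □

*Proof:* (of Theorem 3.2) Here we apply Corollary 1.2 with $x=\ln n$. The bound on $k$ says that $\Delta^2\ge8kt$. Since $k>\Delta$, we get $\Delta>8t=n^{1/2-o(1)}$. Almost surely all degrees in $G$ are at most $3np$, and every vertex outside $K$ has at most $2pk+2\ln^2n=o(t)$ neighbours in $K$.

Fix $u\ne v$ and condition on the neighbourhood of $u$. The number of their common neighbours outside $K$ is binomial, with mean at most $3np^2$ and within $p(k+1)=o(t)$ of $p\deg(u)$. By Corollary 1.2 (i), it is almost surely within $\frac23t$ of $p\deg(u)$. Consequently the inequality $c(u,v)\ge p\deg(u)+t$ fails whenever $v\notin K$. It holds whenever $u$ and $v$ have at least $2t$ common neighbours in $H$.

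Let $v\in K$, and choose $r=\lceil\Delta\rceil$ of its neighbours in $H$. At least $r(r-1)$ paths of length $2$ in $H$ start at $v$ and pass through a chosen neighbour. The vertices that end fewer than $2t$ of these paths account for at most $2tk\le r^2/4$ of them, and no vertex ends more than $r$. So at least $\Delta/2$ vertices $u$ have at least $2t$ common neighbours with $v$ in $H$. Almost surely, for every $v\in K$, one of them lies in $S$. Hence $Z=S\cap K$.

Given $G$, the number of neighbours of a vertex in $S\cap K$ is binomial. Its mean is at least $\ln^3n$ for a vertex of $K$, and is $o(\ln^3n)$ for any other vertex. By Corollary 1.2 (ii) and (iii), the output is almost surely $K$.

Almost surely $|S|\le n^{1/2+o(1)}$. The rows indexed by $S$, multiplied by their transpose, give all the values $c(u,v)$, with the degrees on the diagonal. By Theorem 1.3 this costs $n^{3.251/2+o(1)}=O(n^{1.63})$ operations. The other steps cost $O(n+n|S|)$. □

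*Proof:* (of Proposition 3.3) Put $\lambda=q^2/p\le10L^{2c-2}$. In particular $q\le1$. Each degree in $H$ is binomial with mean at least $2\Delta\ge L^3$, so it is almost surely at least $\Delta$.

For a set $A$ of pairs of vertices, let $\chi_A=\prod_{e\in A}(x_e-p)/\sqrt{p(1-p)}$, where $x_e$ is the indicator of the edge $e$. These functions form an orthonormal basis under the law of $G'$. If $A$ consists of $i$ pairs covering $j$ vertices, then
$$0\le\mathbf E[\chi_A(G)]\le(k/n)^j\lambda^{i/2}.$$
Since $j\le2i$, there are at most $\frac{n^j}{j!}\binom{2i^2}{i}\le\frac{n^j}{j!}(6i)^i$ such sets. Using $k^2\le n$, we obtain
$$\sum_{1\le|A|\le L^{1-c}}\mathbf E[\chi_A(G)]^2\le3\sum_{i\ge1}\big(60L^{c-1}\big)^i=o(1).$$
Expanding $g$ in this basis and applying the Cauchy–Schwarz inequality completes the proof. □
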